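\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\hi}{\overline{\mu}}

\title{A Short Proof of the Strategic Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Strategic Law of Large Numbers of Chen, Chen, Gao, Yan and Zhang, which identifies the maximum of a continuous function on a rectangle with the limiting value of a two-armed decision problem. The original proof passes through a regularized Hamilton--Jacobi--Bellman equation and a strong law for sublinear expectations. We use instead the fact that, in this model, a strategy cannot change the law of the noise it observes. The sample mean is then a point of the rectangle plus an error that has the same law under all strategies and vanishes by the classical law of large numbers. Both assertions of the theorem follow at once, with no PDE, no martingale estimate and no approximation of the objective. The argument also sharpens the accompanying convergence rate.

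\medskip
\noindent\textbf{Keywords:} Global optimization, two-armed decision model, law of large numbers, optional skipping, deterministic strategy
\end{abstract}

\section{Introduction}

A continuous function with many local peaks is hard to maximize, and reformulations of the task are a natural source of algorithms. Chen, Chen, Gao, Yan and Zhang \cite{CCGYZ} reformulate the problem
\begin{equation}\label{opt}
f^*:=\max_{x\in\Gamma}f(x),\qquad \Gamma:=\prod_{j=1}^d[\lo_j,\hi_j],
\end{equation}
as one of sequential sampling. In each round and each coordinate, a player draws a noisy copy of one of the two endpoints. After $n$ rounds of a strategy $\theta$, the payoff is the value of $f$ at the sample mean $S_n^\theta/n$. Their main result, the Strategic Law of Large Numbers (StLLN) \cite[Theorem 2.1]{CCGYZ}, has two parts. The best expected payoff converges to $f^*$, and the probability that the payoffs have upper limit $f^*$ has supremum one over all strategies.

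We prove both parts, under the original hypotheses, from one pair of inequalities. The two arms of each machine differ by a translation, so the observed noise is i.i.d.\ with a fixed law, however the arms are chosen. Thus $S_n^\theta/n$ is a point of $\Gamma$ plus an error $V_n$ whose law is free of $\theta$. A fixed schedule of pulls makes that point a deterministic $M_n$ converging to a maximizer. Consequently
\[
E\big[f(M_n+V_n)\big]\ \le\ \sup_{\theta}E\big[f(S_n^\theta/n)\big]\ \le\ E\Big[\max_{x\in\Gamma}f(x+V_n)\Big].
\]
Since $V_n\to0$ almost surely, both outer integrands tend to $f^*$, and this proves the StLLN (Theorem \ref{thm-main}). For Lipschitz $f$, the same inequalities improve the rate in \cite[Theorem 2.2]{CCGYZ}: the side lengths of $\Gamma$ enter at order $1/n$ instead of $1/\sqrt n$ (Theorem \ref{thm-rate}).

\medskip
\noindent{\bf Related Literature:}

(i) {\bf PDE proofs:} The StLLN is modeled on Peng's law of large numbers under sublinear expectations \cite{Peng}. The proof in \cite{CCGYZ} approximates $f$ by a Lipschitz function and introduces a controlled diffusion with small noise. It then uses $C^{2+\beta}$ regularity for the associated HJB equation, dynamic programming, It\^o's formula and a telescoping Taylor expansion. The almost sure part is deduced separately from Chen's strong law for sublinear expectations \cite{Chen}. We need none of these tools.

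(ii) {\bf Martingale proofs:} The closest earlier argument is that of Hu, Li and Li \cite[Theorem 3.1]{HLL}, and a version of it gives the rate in \cite[Theorem 2.2]{CCGYZ}. For Lipschitz $f$, it splits the sum into conditional means and a martingale, and bounds a moment of the martingale. For the lower bound it mixes the arms at random and makes a second moment estimate. To reach the full StLLN, one adds an approximation step for continuous $f$ and an almost sure result such as the strategic strong law of Chen, Feng and Zhang \cite[Theorem 3.1]{CFZ}. This combination is the simplest earlier route that we know. We borrow its split into means and noise, but we identify the law of the noise instead of estimating it. No bound uniform in $\theta$ is then needed, continuous $f$ is treated directly, and one strategy gives both the lower bound and the almost sure part. The saving comes from the assumption in \cite{CCGYZ} that both arms have the same noise law, which \cite{HLL,CFZ} do not make.

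(iii) {\bf Classical ingredients:} The individual steps are old, and our contribution is to show that they suffice. Lemma \ref{lem-noise} is a variant of Doob's optional skipping theorem \cite{Doob,SYY}, of a kind familiar in bandit theory. Maximizing inside the expectation is the wait-and-see bound of stochastic programming \cite{Madansky}. Reaching a prescribed limit by tracking the frequency of pulls appears in \cite{CFZ}, and Song \cite[Lemma 3.3]{Song} uses a deterministic schedule with error $O(1/n)$. Our rounding formula for such a schedule is that of the mechanical sequences of Morse and Hedlund \cite{MH}.

\medskip
\noindent{\bf Outline of the paper:}

Section \ref{sec-theory} sets up the model, states the theorems and defines the schedule. Section \ref{sec-end} concludes. Appendix \ref{app} contains the one lemma we need and all proofs.

\section{Theory}\label{sec-theory}

\subsection{The Model and the Strategic Law of Large Numbers}

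We work in the model of \cite[Section 2.1]{CCGYZ}. Fix $\delta>0$ and $\lo_j<\hi_j$ for $1\le j\le d$, and let $\Gamma_\delta:=\prod_j[\lo_j-\delta,\hi_j+\delta]$. In round $n\ge1$, the two arms of machine $j$ yield
\begin{equation}\label{arms}
X_{n,j}=\hi_j+\xi_{n,j},\qquad Y_{n,j}=\lo_j+\xi'_{n,j}.
\end{equation}
Here $\xi_{n,j}$ and $\xi'_{n,j}$ are copies of a random variable $\xi_j$ with $E[\xi_j]=0$, $E[\xi_j^2]=\sigma^2$ and $|\xi_j|\le\delta$. These copies and the initial point $\eta\in\Gamma$, which may be random, are mutually independent.

A strategy $\theta=(\vartheta_n)_{n\ge1}$ is a sequence of random vectors in $\{0,1\}^d$. It produces the observations and sums
\begin{equation}\label{sums}
Z^\theta_{n,j}:=\vartheta_{n,j}X_{n,j}+(1-\vartheta_{n,j})Y_{n,j},\qquad S_n^\theta:=\eta+Z_1^\theta+\cdots+Z_n^\theta .
\end{equation}
The set $\Theta$ of \emph{admissible} strategies consists of those for which each $\vartheta_n$ is measurable with respect to $\mathcal H^\theta_{n-1}:=\sigma\{\eta,Z_i^\theta,\vartheta_i:i<n\}$.

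Because of the term $\eta/n$, the point $S_n^\theta/n$ can fall outside $\Gamma_\delta$. As in the proofs of \cite{CCGYZ}, we therefore regard a continuous function $f$ on $\Gamma_\delta$ as extended to a bounded continuous function on $\R^d$, with the same Lipschitz constant if it has one. Composing $f$ with the nearest-point projection onto $\Gamma_\delta$ gives one such extension, and the results hold for all of them. The norm $\|\cdot\|$ is Euclidean.

\begin{Thm}[\textbf{Strategic Law of Large Numbers} \cite{CCGYZ}]\label{thm-main}
Let $f$ be continuous on $\Gamma_\delta$, and let $S_n^\theta$ be given by \eqref{arms} and \eqref{sums}. Then
\begin{equation}\label{mean}
\lim_{n\to\infty}\sup_{\theta\in\Theta}E\left[f\left(\frac{S_n^\theta}{n}\right)\right]=\max_{x\in\Gamma}f(x)
\end{equation}
and
\begin{equation}\label{as}
\sup_{\theta\in\Theta}P\left(\limsup_{n\to\infty}f\left(\frac{S_n^\theta}{n}\right)=\max_{x\in\Gamma}f(x)\right)=1.
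\end{equation}
\end{Thm}

The proof gives slightly more. The supremum in \eqref{as} is attained, with a limit in place of the upper limit, by the strategy that we define next.

\subsection{A Deterministic Asymptotically Optimal Strategy}

Fix a maximizer $x^*$ of $f$ on $\Gamma$. Put $\Delta_j:=\hi_j-\lo_j$, and write $x_j^*=\lo_j+p_j\Delta_j$ with $p_j\in[0,1]$. Define $\theta^o$ by
\begin{equation}\label{schedule}
\vartheta^o_{n,j}:=\left\lfloor np_j+\tfrac12\right\rfloor-\left\lfloor (n-1)p_j+\tfrac12\right\rfloor\in\{0,1\}.
\end{equation}
This strategy is deterministic, hence admissible. The sum of \eqref{schedule} over the first $n$ rounds telescopes to $\lfloor np_j+\frac12\rfloor$, so
\begin{equation}\label{count}
\left|\frac1n\sum_{i=1}^n\vartheta^o_{i,j}-p_j\right|\le\frac1{2n}.
\end{equation}

\begin{Thm}[\textbf{Convergence Rate}]\label{thm-rate}
In the setting of Theorem \ref{thm-main}, suppose that $f$ has Lipschitz constant $L_f$. Then for every $n\ge1$,
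\begin{equation}\label{rate}
\left|\sup_{\theta\in\Theta}E\left[f\left(\frac{S_n^\theta}{n}\right)\right]-\max_{x\in\Gamma}f(x)\right|
\le L_f\left(\frac{\sigma\sqrt d}{\sqrt n}+\frac{\|\Delta\|}{2n}+\frac{E[\|\eta\|]}{n}\right).
\end{equation}
The same bound holds with the supremum replaced by the expected payoff of $\theta^o$.
\end{Thm}

\begin{remark}
Theorem \ref{thm-rate} implies \cite[Theorem 2.2]{CCGYZ}, where the last two terms in parentheses are replaced by $\sum_j\Delta_j/(2\sqrt n)$ and $\sqrt{E[\|\eta\|^2]}/n$, which are at least as large. The improved order comes from rounding instead of mixing the arms at random. Rounding also needs no extra randomness, which $\Theta$ need not supply: if $\eta$ is constant, so is every admissible $\vartheta_1$.
\end{remark}

\section{Conclusion}\label{sec-end}

When the arms differ only by translation, the StLLN reduces to the classical law of large numbers, because a strategy controls the means and has no effect on the law of the noise. The schedule $\theta^o$ is built from a maximizer, so it establishes the theorem but does not locate one. We do not revisit the separate results of \cite{CCGYZ} on PDE-based and gradient-sign strategies, which concern that computational question.

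\appendix
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Lemmas and Proofs}\label{app}

For $\theta\in\Theta$, write $Z_n^\theta=m_n^\theta+\varepsilon_n^\theta$, where
\[
m^\theta_{n,j}:=\lo_j+\vartheta_{n,j}\Delta_j,\qquad
\varepsilon^\theta_{n,j}:=\vartheta_{n,j}\xi_{n,j}+(1-\vartheta_{n,j})\xi'_{n,j}.
\]
Each $m_n^\theta$ is a vertex of the convex set $\Gamma$, so
\begin{equation}\label{split}
\frac{S_n^\theta}{n}=M_n^\theta+V_n^\theta,\qquad
M_n^\theta:=\frac1n\sum_{i=1}^n m_i^\theta\in\Gamma,\qquad
V_n^\theta:=\frac1n\Big(\eta+\sum_{i=1}^n\varepsilon_i^\theta\Big).
\end{equation}
We omit the superscript when $\theta=\theta^o$. By \eqref{count}, $\|M_n-x^*\|\le\|\Delta\|/(2n)$. Let $\nu$ be the product of the laws of $\xi_1,\dots,\xi_d$.

\begin{Lem}\label{lem-noise}
For every $\theta\in\Theta$, the vectors $\varepsilon_1^\theta,\varepsilon_2^\theta,\dots$ are i.i.d.\ with law $\nu$ and independent of $\eta$. In particular, $V_n^\theta$ has the same law as $V_n$.
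\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem-noise}:}
Let $\mathcal F_n:=\sigma\{\eta,\xi_{i,j},\xi'_{i,j}:i\le n,\ j\le d\}$. By induction on $n$, admissibility makes $\vartheta_n$ measurable with respect to $\mathcal F_{n-1}$, and $Z_n^\theta,\varepsilon_n^\theta$ measurable with respect to $\mathcal F_n$. For fixed $a\in\{0,1\}^d$, the vector $e_n(a):=(a_j\xi_{n,j}+(1-a_j)\xi'_{n,j})_{j\le d}$ has law $\nu$ and is independent of $\mathcal F_{n-1}$. Hence, for $A\in\mathcal F_{n-1}$ and Borel $B\subset\R^d$,
\[
P\big(A\cap\{\varepsilon_n^\theta\in B\}\big)
=\sum_{a}P\big(A\cap\{\vartheta_n=a\}\big)\,P\big(e_n(a)\in B\big)=P(A)\,\nu(B).
\]
So $\varepsilon_n^\theta$ has law $\nu$ and is independent of $(\eta,\varepsilon_1^\theta,\dots,\varepsilon_{n-1}^\theta)$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-main}:}
Let $g(v):=\max_{x\in\Gamma}f(x+v)$, so that $g(0)=f^*$. The function $g$ is bounded, and it is continuous because $f$ is uniformly continuous on compact sets. By \eqref{split}, $f(S_n^\theta/n)\le g(V_n^\theta)$ for every $\theta\in\Theta$. Since $\theta^o\in\Theta$, Lemma \ref{lem-noise} gives
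\begin{equation}\label{sandwich}
E\big[f(M_n+V_n)\big]\ \le\ \sup_{\theta\in\Theta}E\big[f(S_n^\theta/n)\big]\ \le\ E\big[g(V_n)\big].
\end{equation}
Now $M_n\to x^*$, and $V_n\to0$ almost surely by the strong law for bounded i.i.d.\ variables.\footnote{For completeness, here is Cantelli's proof, to be applied in each coordinate. If $T_n$ is the $n$th partial sum of i.i.d.\ centered variables bounded by $\delta$, expansion gives $E[T_n^4]\le n\delta^4+3n(n-1)\delta^4\le3n^2\delta^4$. So $\sum_n(T_n/n)^4$ has finite mean, and $T_n/n\to0$ almost surely.} Therefore, almost surely,
\[
f(S_n^{\theta^o}/n)=f(M_n+V_n)\to f^*\qquad\text{and}\qquad g(V_n)\to f^*.
\]
The first limit proves \eqref{as}. Bounded convergence at both ends of \eqref{sandwich} proves \eqref{mean}.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-rate}:}
Both $f(M_n+V_n)$ and $g(V_n)$ lie within $L_f(\|M_n-x^*\|+\|V_n\|)$ of $f^*$. We have $\|M_n-x^*\|\le\|\Delta\|/(2n)$, and by independence
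\[
E[\|V_n\|]\le\frac{E[\|\eta\|]}{n}+\frac1n\Big(E\Big[\Big\|\sum_{i=1}^n\varepsilon_i\Big\|^2\Big]\Big)^{1/2}
=\frac{E[\|\eta\|]}{n}+\frac{\sigma\sqrt d}{\sqrt n}.
\]
So both ends of \eqref{sandwich}, and hence its middle term, differ from $f^*$ by at most the right side of \eqref{rate}. The left end is the expected payoff of $\theta^o$.
\hfill$\blacksquare$

\begin{remark}
Theorem \ref{thm-main} remains true if $f$ is given arbitrary bounded Borel values outside $\Gamma_\delta$. Indeed, by \eqref{split}, $S_n^\theta/n\notin\Gamma_\delta$ forces $\|V_n^\theta\|>\delta$. The probability of the latter event is free of $\theta$ and tends to zero, and under $\theta^o$ it almost surely occurs for only finitely many $n$.
\end{remark}

\end{document}
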